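\documentclass[12pt,a4paper]{article}
\usepackage{amsmath, amssymb}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vpi}{{\boldsymbol \pi}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}

\begin{document}

\sloppy

\title{Ergodicity Criteria and Two-Sided Convergence Bounds for the Time-Varying Markovian Queue With General Batch Sizes and the Queue Skipping Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

{\bf Abstract.}
We study the single-server Markovian queue in which an arriving batch replaces the customers present if it outnumbers them, and is lost otherwise. The arrival intensity $\lambda(t)$ and the service intensity $\mu(t)$ are locally integrable functions of time. Zeifman, Razumchik, Satin and Kovalev proved weak ergodicity and an upper bound on the rate of convergence for batch sizes with geometrically bounded tails. They asked when a limiting regime exists for other batch sizes. For arbitrary intensities and batch size distribution we give necessary and sufficient conditions, both for weak ergodicity and for the existence of a tight limiting regime. For periodic intensities with positive means $\bar\lambda$, $\bar\mu$, such a regime exists exactly when the batch size $\beta$ has finite mean. In that case we determine, up to constant factors and at all times, the $l_1$-distance between the initially empty system and the system started in the infinite past. If in addition $\PP(\beta\ge k)^{1/k}\to1$, this distance is asymptotic to $2(\bar\lambda/\bar\mu)\EE(\beta-S(t))^+$, where $S(t)$ is an independent Poisson variable with mean $\int_0^t\mu(u)\,du$.

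{\bf keywords:}
time-varying queueing system, queue skipping policy, limiting regime, heavy tails, exact rate of convergence.

\section{Introduction}

A time-varying queue is usually judged by its long-run behaviour. Before a long-run characteristic is computed, one needs to know whether the system forgets its initial state, whether the queue length stays stochastically bounded, and how long the transient lasts. When customers arrive in batches, the answers depend on the tail of the batch size and on the rule by which batches are admitted.

Under the queue skipping policy the server keeps whichever is larger: the group of customers it already holds, or the batch that has just arrived. Marin and Rossi \cite{marin} found the stationary distribution of this model for constant intensities. A discrete-time version is treated in \cite{matyushenko}.

The time-varying model is due to Zeifman, Razumchik, Satin and Kovalev \cite{zrsk}. Their theorem assumes that $\lambda(t)$ is bounded, that $\int_0^\infty\mu(t)\,dt=\infty$, and that the batch size probabilities satisfy $b_k\le Cr^k$ with $r<1$. It states that the queue length is weakly ergodic and that, for $\delta\in(r,1)$,
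\begin{equation}
\|\vw(t)\|\le e^{-(1-\delta)\int_0^t\mu(u)\,du}\,\|\vw(0)\|,
\qquad \|\vw(t)\|=\sum_{k\ge1}\delta^{1-k}|u_k(t)|.
\label{old}
\end{equation}
Here $u_k(t)$ is the difference, between two initial conditions, of the probabilities of having at least $k$ customers. The proof uses the logarithmic norm, which is applied in \cite{facil} to a variant with catastrophes. For heavier tails the existence of a limiting regime is posed in \cite{zrsk} as an open problem, even for periodic intensities. We know of no later solution.

The closest work outside queueing theory concerns time-homogeneous processes. These include the random exchange processes $x_n=\max(x_{n-1}-T_n,W_n)$, see \cite{helland,zerner}, and the extremal shot noise processes, which decrease at a constant deterministic speed between jumps. For the latter, Foucart and Yuan \cite[Theorem~2.1]{foucart} show that a stationary law exists exactly when the tail of the jump measure is integrable at infinity. They also bound the total variation distance from above by the integrated tail. We take from this literature the representation of the state as a maximum and the resulting coupling bound. General upper bounds for homogeneous monotone chains can be found in \cite{douc,lund}. In our setting the decrease is random, the intensities vary, and we also want matching lower bounds.

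Our contributions are the following.
\begin{itemize}

\item For all locally integrable intensities and all batch size distributions, weak ergodicity is equivalent to $\int_0^\infty(\lambda(t)+\mu(t))\,dt=\infty$ (Theorem~1). In the same generality we give a necessary and sufficient condition for the existence of a tight limiting regime (Theorem~2). This answers the question of \cite{zrsk}.

\item Suppose that the mean batch size is finite, that $\int_0^\infty\mu(t)\,dt=\infty$, and that $\int_s^t\lambda\le\kappa+\rho\int_s^t\mu$ on all intervals, for some constants $\kappa,\rho$. We find the exact order at which an initial distribution with a geometric or heavier tail is forgotten. If the $k$-th root of that tail has a positive limit, we find an asymptotic equivalent (Theorem~3). Periodicity is not needed.

\item For periodic intensities with positive means, a limiting regime exists if and only if the mean batch size is finite. For every batch size distribution with finite mean, we bound the distance from the initially empty system to the system started in the infinite past above and below by multiples of one explicit function (Theorem~4). It follows that this distance decays exponentially only under the tail condition of \cite{zrsk}. We obtain the best exponent (Corollary~2) and, for tails whose $k$-th root tends to one, the exact constant (Corollary~3).

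\end{itemize}

\noindent
The asymptotic equivalents require the $k$-th root of the relevant tail to converge to a positive number. For other batch size distributions with finite mean, such as the Poisson one, Theorem~4 gives the exact order but not the constant.

Section~2 fixes the model and the notation. Section~3 contains the theorems, each stated after the argument that proves it. Examples are worked out in Section~4, and Section~5 lists what remains open.

\section{System description}

Batches arrive according to a Poisson process with intensity $\lambda(t)$. Their sizes are independent copies of a random variable $\beta$ with $\PP(\beta=n)=b_n$, $n\ge1$. A batch of size $n$ that finds $x$ customers leaves $\max(x,n)$ customers in the system. Customers are served one at a time with intensity $\mu(t)$.

The functions $\lambda$ and $\mu$ are non-random, non-negative and locally integrable. They need not be bounded, and $\beta$ may have infinite mean. We write
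$$
\Lambda(s,t)=\int_s^t\lambda(u)\,du,\qquad M(s,t)=\int_s^t\mu(u)\,du,
$$
with $\Lambda(t)=\Lambda(0,t)$ and $M(t)=M(0,t)$. For $k\ge1$ put
$$
B_k=\sum_{j\ge k}b_j,\qquad R_k=\sum_{j\ge k}B_j,\qquad T_k=\sum_{j\ge k}R_j .
$$
Then $R_{n+1}=\EE(\beta-n)^+$, so $R_1=\EE\beta$, and $T_1=\EE\beta(\beta+1)/2$. The largest possible batch size is $b^*=\sup\{n:b_n>0\}\le\infty$.

\section{Main result}

The number of customers $X(t)$ is a Markov chain on $\mathcal X=\{x\in\mathbb Z:0\le x\le b^*\}$. It jumps from $x$ to $y>x$ with intensity $\lambda(t)b_y$, and from $x\ge1$ to $x-1$ with intensity $\mu(t)$. Let $\vp(t)=(p_0(t),p_1(t),\dots)^T$ be its distribution. When $X(0)=x$ we write $X^x(t)$, $\vp^x(t)$ and $E(t,x)=\EE X^x(t)$. The norm $\|\cdot\|$ is the $l_1$-norm. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

The chain is \emph{weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ for every two initial distributions. A family of distributions $\vpi(t)$, $t\ge0$, is a \emph{limiting regime} if $\|\vp(t)-\vpi(t)\|\to0$ for every $\vp(0)$ and the family is tight\footnote{Without tightness, every solution for a weakly ergodic chain would qualify, even one whose mass escapes to infinity. A continuous periodic family is always tight.}, that is, $\sup_t\sum_{i\ge k}\pi_i(t)\to0$ as $k\to\infty$.

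We begin with weak ergodicity. Let $S$ be a Poisson process of potential service completions with intensity $\mu(t)$. Let $S(s,t)$ be the number of its points in $(s,t]$, and $S(t)=S(0,t)$. Let $\tau_i$ and $\beta_i$ be the arrival epochs and the batch sizes. The arrivals, the process $S$ and $X(0)$ are independent.

An arrival maps $x$ to $\max(x,\beta_i)$, and a point of $S$ maps $x$ to $(x-1)^+$. The second map commutes with taking maxima. Induction over the finitely many events in $(0,t]$ therefore gives
\begin{equation}
\begin{split}
X(t)&=\max\{X(0)-S(t),\,X^0(t)\},\\
X^0(t)&=\max\Big\{0,\ \max_{0<\tau_i\le t}\big(\beta_i-S(\tau_i,t)\big)\Big\}.
\end{split}
\label{max}
\end{equation}
For $k\ge1$ put
$$
Z_k(s,t)=\int_s^t\lambda(\tau)B_{k+S(\tau,t)}\,d\tau,\qquad Z_k(t)=Z_k(0,t).
$$
Given $S$, the number of arrivals in $(0,t]$ with $\beta_i\ge k+S(\tau_i,t)$ is Poisson with mean $Z_k(t)$. Hence $\PP(X^0(t)<k\mid S)=e^{-Z_k(t)}$. Writing $\nu_k=\PP(X(0)\ge k)$, we obtain\footnote{This is the Feynman--Kac solution of the bidiagonal system for the tail differences derived in \cite{zrsk}.}
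\begin{equation}
D_k(t):=\PP(X^0(t)<k)-\PP(X(t)<k)=\EE\big[e^{-Z_k(t)}\nu_{k+S(t)}\big].
\label{D}
\end{equation}

Let $\Delta_x(t)=\PP(X^x(t)\ne X^0(t))=\PP(X^0(t)<x-S(t))$. This is non-decreasing in $x$, and $\Delta_0(t)=0$. Since $x-S(t)+S(\tau,t)\le x$, we have for $x\ge1$
\begin{equation}
\Delta_x(t)=\EE\big[e^{-Z_{x-S(t)}(t)};\,S(t)<x\big]\le e^{-B_x\Lambda(t)}\,\PP(S(t)<x).
\label{Delta}
\end{equation}
Put $\Phi(t)=\PP(X(0)>S(t))=\EE\nu_{1+S(t)}$. The definition of $D_k$ and the coupling inequality give
\begin{equation}
2D_k(t)\le\|\vp(t)-\vp^0(t)\|\le2\sum_{x}p_x(0)\Delta_x(t)\le2\Phi(t).
\label{sandwich}
\end{equation}

For two arbitrary initial distributions,
$$
\vp^*(t)-\vp^{**}(t)=\sum_{x\ge1}\big(p_x^*(0)-p_x^{**}(0)\big)\big(\vp^x(t)-\vp^0(t)\big),
$$
and $\|\vp^x(t)-\vp^0(t)\|\le2\Delta_x(t)$. Every state $x\ge1$ has $B_x>0$. So if $\Lambda(t)+M(t)\to\infty$, then $\Delta_x(t)\to0$ by \eqref{Delta}, and dominated convergence gives weak ergodicity.

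Now take states $y<x$. As $X^0\le X^y\le X^x$, we have $\|\vp^x(t)-\vp^y(t)\|\le2\Delta_x(t)$. By \eqref{D}, $D_x(t)$ equals $e^{-B_x\Lambda(t)-M(t)}$ for the initial state $x$ and zero for the initial state $y$. This gives a lower bound, which does not tend to zero if $\Lambda(t)+M(t)$ is bounded. We have proved

\medskip

{\bf Theorem 1.} {\it For any batch size distribution, $X(t)$ is weakly ergodic if and only if
\begin{equation}
\int_0^\infty\big(\lambda(t)+\mu(t)\big)\,dt=\infty .
\label{div}
\end{equation}
For all $t\ge0$ and any two initial distributions,
$$
\|\vp^*(t)-\vp^{**}(t)\|\le2\sum_{x\ge1}|p_x^*(0)-p_x^{**}(0)|\,e^{-B_x\Lambda(t)}\,\PP(S(t)<x).
$$
For any two states $y<x$,
$$
2e^{-B_x\Lambda(t)-M(t)}\le\|\vp^x(t)-\vp^y(t)\|\le2e^{-B_x\Lambda(t)-M(t)}\sum_{n=0}^{x-1}\frac{M(t)^n}{n!}.
$$}

The bound \eqref{old} is also contained in \eqref{D}. Indeed, $u_k(t)=\EE[e^{-Z_k(t)}u_{k+S(t)}(0)]$, so $\|\vw(t)\|\le\EE\delta^{S(t)}\|\vw(0)\|$, and $\EE\delta^{S(t)}=e^{-(1-\delta)M(t)}$.

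We turn to the existence of a limiting regime. Put
$$
h_k(t)=\EE Z_k(t)=\int_0^t\lambda(\tau)e^{-M(\tau,t)}\sum_{n\ge0}\frac{M(\tau,t)^n}{n!}B_{k+n}\,d\tau,
$$
$$
H_k=\sup_{t\ge0}h_k(t),\qquad U_k=\sup_{t\ge0}\PP(X^0(t)\ge k).
$$
Jensen's inequality gives $\PP(X^0(t)\ge k)\le1-e^{-h_k(t)}$, so $1-U_k\ge e^{-H_k}$.

For a bound in the other direction we split the integral at an intermediate time, as in the proof of Khas'minskii's lemma \cite{khas}. Since $S(v,t)\ge S(v,\tau)$ for $v\le\tau\le t$,
\begin{align*}
1-e^{-Z_k(t)}&=\int_0^t\lambda(\tau)B_{k+S(\tau,t)}\exp\Big(-\int_0^\tau\lambda(v)B_{k+S(v,t)}\,dv\Big)\,d\tau\\
&\ge\int_0^t\lambda(\tau)B_{k+S(\tau,t)}\,e^{-Z_k(\tau)}\,d\tau .
\end{align*}
The variables $S(\tau,t)$ and $Z_k(\tau)$ are independent, and $\EE e^{-Z_k(\tau)}\ge1-U_k$. Taking expectations,
\begin{equation}
e^{-H_k}h_k(t)\le(1-U_k)h_k(t)\le\PP(X^0(t)\ge k)\le h_k(t).
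\label{tail}
\end{equation}
In particular $U_k\ge h_k(t)/(1+h_k(t))$ for every $t$. So the family $\vp^0(t)$ is tight if and only if $H_k\to0$.

If the chain is weakly ergodic and $\vp^0(t)$ is tight, then $\vp^0(t)$ is itself a limiting regime. Conversely, let $\vpi(t)$ be a limiting regime. The chain is then weakly ergodic. Moreover $\vp^0(t)$ is tight: it is close to $\vpi(t)$ for large $t$, and on bounded time intervals we can use $\PP(X^0(t)\ge k)\le B_k\Lambda(t)$. This yields

\medskip

{\bf Theorem 2.} {\it For any batch size distribution, $X(t)$ has a limiting regime if and only if \eqref{div} holds and
$$
\lim_{k\to\infty}\ \sup_{t\ge0}\int_0^t\lambda(\tau)e^{-M(\tau,t)}\sum_{n\ge0}\frac{M(\tau,t)^n}{n!}B_{k+n}\,d\tau=0 .
$$
For every $k\ge1$,
$$
\frac{H_k}{1+H_k}\le\sup_{t\ge0}\PP(X^0(t)\ge k)\le1-e^{-H_k},
$$
where both bounds are read as $1$ if $H_k=\infty$.}

\medskip

The criterion is easy to verify when there are constants $\kappa\ge0$ and $\rho>0$ with\footnote{This is the burstiness constraint of Cruz \cite{cruz}, imposed on mean values and with time measured by $M$. It holds if $\lambda(t)\le L$ and $M(s,t)\ge a(t-s)-C$ with $a>0$, which are the assumptions on the intensities used for exponential ergodicity in \cite{zrsk}.}
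\begin{equation}
\Lambda(s,t)\le\kappa+\rho M(s,t),\qquad 0\le s\le t .
\label{load}
\end{equation}
Let $f\ge0$ be a bounded function on $[0,t]$ whose level sets $\{f>y\}$ are intervals. Applying \eqref{load} to each of them,
\begin{equation}
\int_0^t(\lambda-\rho\mu)f\,d\tau=\int_0^{\sup f}\int_{\{f>y\}}(\lambda-\rho\mu)\,d\tau\,dy\le\kappa\sup f .
\label{layer}
\end{equation}

From now on $m$ stands for $M(t)$, and $N$ is a Poisson process of unit intensity. For fixed $t$ we may take $S(\tau,t)=N(M(\tau,t))$, so that $S(t)=N(m)$. The function $\tau\mapsto B_{k+S(\tau,t)}$ is monotone, so \eqref{layer} and the substitution $v=M(\tau,t)$ give, path by path,
\begin{equation}
Z_k(t)\le\kappa B_k+Y_k(m),\qquad Y_k(m):=\rho\int_0^mB_{k+N(v)}\,dv .
\label{ZY}
\end{equation}
The process $N$ spends mean time $1$ in each state, so $\EE Y_k(\infty)=\rho R_k$. With Theorem~2 this gives

\medskip

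{\bf Corollary 1.} {\it Under \eqref{load}, $H_k\le\kappa B_k+\rho R_k$. If also $\EE\beta<\infty$ and $M(t)\to\infty$, then $X(t)$ has a limiting regime.}

\medskip

Next we examine how sharp the upper bound $2\Phi(t)$ in \eqref{sandwich} is. Until Theorem~3 we assume \eqref{load}, $\EE\beta<\infty$ and $M(t)\to\infty$.

For $J\ge0$, let $Z_{k,J}(t)$ be the part of the integral $Z_k(t)$ taken over those $\tau$ with $S(\tau,t)\ge J$. The function $B_{k+S(\tau,t)}{\bf 1}\{S(\tau,t)\ge J\}$ is admissible in \eqref{layer}. Given $N(m)=n$, the process $N$ spends mean time $m/(n+1)$ in each of the states $0,\dots,n$ during $[0,m]$. Hence
\begin{equation}
\EE\big[Z_{k,J}(t)\mid S(t)=n\big]\le\kappa B_{k+J}+\rho R_{k+J}\,\frac{m}{n+1}.
\label{cond}
\end{equation}

Suppose first that $\liminf\nu_k^{1/k}>0$. Then $\nu_{n+1}\ge cr^n$ for some $c>0$ and $r\in(0,1)$, so $\Phi(t)\ge ce^{-(1-r)m}$. For small $\varepsilon>0$,
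$$
\PP(S(t)\le\varepsilon m)\le\varepsilon^{-\varepsilon m}e^{-(1-\varepsilon)m}=o(\Phi(t)).
$$
By \eqref{D}, the conditional Jensen inequality and \eqref{cond} with $J=0$,
\begin{equation}
D_1(t)\ge e^{-\kappa-\rho R_1/\varepsilon}\big(\Phi(t)-\PP(S(t)\le\varepsilon m)\big).
\label{order}
\end{equation}
Thus $\|\vp(t)-\vp^0(t)\|\asymp\Phi(t)$.

To find the constant, take any positive sequence with $a_k^{1/k}\to q\in(0,1]$. Put $A(m)=\EE a_{1+N(m)}$, and let $\xi_m$ have the distribution
$$
\PP(\xi_m=n)=\PP(N(m)=n)\,a_{n+1}/A(m).
$$
For every $\eta>0$, $a_{n+1}$ lies between constant multiples of $(qe^{-\eta})^n$ and $(qe^{\eta})^n$. Since $\EE z^{N(m)}=e^{(z-1)m}$, it follows that
$$
m^{-1}\ln\EE e^{\theta\xi_m}\to q(e^\theta-1)\qquad\text{for all real }\theta .
$$
By Chernoff's bound, $\xi_m/m\to q$ in probability. The choice $\theta=1$ gives $\PP(\xi_m\ge ym)\le e^{-(y-2)m}$ for all $y$ once $m$ is large. So the convergence also holds in every $L^p$, $p<\infty$.

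Write $(n)_j=n(n-1)\cdots(n-j+1)$. Since $\PP(N(m)=n-j)=\PP(N(m)=n)(n)_j/m^j$, for bounded $f$ we have
\begin{equation}
\frac{\EE\big[a_{k+N(m)}f(N(m))\big]}{A(m)}=\EE\Big[\frac{(\xi_m)_{k-1}}{m^{k-1}}\,f(\xi_m-k+1)\Big],
\label{shift}
\end{equation}
where the terms with $\xi_m<k-1$ vanish. Taking $f=1$, we get for each fixed $k$
\begin{equation}
\EE a_{k+S(t)}\big/\EE a_{1+S(t)}\to q^{k-1}.
\label{ratio}
\end{equation}

We shall apply \eqref{shift} to $f_t(n)=\EE[e^{-Z_k(t)}\mid S(t)=n]$, after showing that this function varies little near $n=qm$. Given $S(t)=n$, the points of $S$ in $(0,t]$ are independent with density $\mu(\tau)/m$. Let $1\le J\le n\le n'$ and draw $n'$ such points. Let $Z$ be the value of $Z_k(t)$ computed from the first $n$ points, and $Z'\le Z$ its value computed from all of them.

With probability at least $1-J(n'-n)/n'$, the $J$ latest points are among the first $n$. On this event the two integrands agree at every $\tau$ for which fewer than $J$ of the first $n$ points lie in $(\tau,t]$. So $Z-Z'$ is at most $Z_{k,J}(t)$ computed from the first $n$ points. If $\eta<q/2$ and $n,n'$ lie in $I_m=[(q-\eta)m,(q+\eta)m]$, then \eqref{cond} yields
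$$
0\le f_t(n')-f_t(n)\le\frac{4J\eta}{q}+\kappa B_J+\frac{2\rho R_J}{q}.
$$
The right side is made arbitrarily small by choosing first $J$ and then $\eta$.

Let $G_k(t)$ be the value of $\PP(X^0(t)<k)$ for the queue with intensities $\lambda(t)$ and $q\mu(t)$, and let $G_0=0$. Multiplying $\mu$ by $q$ does not change the conditional law of the service points given their number. Hence $G_k(t)=\EE f_t(N(qm))$. Both $N(qm)$ and $\xi_m-k+1$ lie in $I_m$ with probability tending to one. Therefore \eqref{shift} gives, for each fixed $k$,
\begin{equation}
\frac{\EE\big[e^{-Z_k(t)}a_{k+S(t)}\big]}{\EE a_{1+S(t)}}=q^{k-1}G_k(t)+o(1),\qquad t\to\infty .
\label{profile}
\end{equation}
The slowed queue satisfies \eqref{load} with $\rho/q$ in place of $\rho$. By Theorem~2 and Corollary~1,
\begin{equation}
G_k(t)\ge e^{-\kappa B_k-\rho R_k/q}.
\label{G}
\end{equation}

Now let $\nu_k^{1/k}\to q$ and take $a_k=\nu_k$, so that the left side of \eqref{profile} is $D_k(t)/\Phi(t)$. If $q=1$, then \eqref{sandwich}, \eqref{profile} and \eqref{G}, with $k$ arbitrarily large, show that $\|\vp(t)-\vp^0(t)\|\sim2\Phi(t)$.

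If $q<1$, we use $p_k^0(t)-p_k(t)=D_{k+1}(t)-D_k(t)$, where $D_0=0$. The coordinates $k<K$ are covered by \eqref{profile}. On the event $X(t)\ne X^0(t)$ we have $X^0(t)<X(t)=X(0)-S(t)$. So by \eqref{ratio} the remaining coordinates satisfy
$$
\sum_{k\ge K}|p_k(t)-p_k^0(t)|\le2\EE\nu_{K+S(t)}=\big(2q^{K-1}+o(1)\big)\Phi(t).
$$
Letting $t\to\infty$ and then $K\to\infty$, we obtain $\|\vp(t)-\vp^0(t)\|=(C_q(t)+o(1))\Phi(t)$, where
\begin{equation}
C_q(t)=\sum_{k\ge0}\big|q^kG_{k+1}(t)-q^{k-1}G_k(t)\big|\quad(0<q<1).
\label{C}
\end{equation}
By \eqref{G}, $C_q(t)\ge G_1(t)$ is bounded away from zero. We also set $C_1(t)=2$.

Finally, let $q=1$ and $\EE X(0)<\infty$. The sequence $a_k=\sum_{j\ge k}\nu_j$ also satisfies $a_k^{1/k}\to1$. We have $E(t,0)\le R_1\Lambda(t)<\infty$ and $\EE X(t)-E(t,0)=\sum_kD_k(t)$. Since $Z_k(t)$ is non-increasing in $k$, for every $K$
$$
\EE\big[e^{-Z_K(t)}a_{K+S(t)}\big]\le\sum_{k\ge1}D_k(t)\le\EE a_{1+S(t)}=\EE(X(0)-S(t))^+ .
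$$
By \eqref{profile} and \eqref{G}, with $K$ arbitrarily large, the upper bound is asymptotically exact. We collect these facts in

\medskip

{\bf Theorem 3.} {\it Assume \eqref{load}, $\EE\beta<\infty$ and $M(t)\to\infty$. Let $\nu_k=\PP(X(0)\ge k)$.

{\rm(i)} If $\liminf\nu_k^{1/k}>0$, then $\|\vp(t)-\vp^0(t)\|\asymp\PP(X(0)>S(t))$.

{\rm(ii)} If $\nu_k^{1/k}\to q\in(0,1]$, then
$$
\|\vp(t)-\vp^0(t)\|\sim C_q(t)\,\PP(X(0)>S(t)),
$$
where $C_1(t)=2$ and $C_q(t)$ is given by \eqref{C} for $q<1$.

{\rm(iii)} If $\nu_k^{1/k}\to1$ and $\EE X(0)<\infty$, then $\EE X(t)-E(t,0)\sim\EE(X(0)-S(t))^+$.}

\medskip

For the rest of the section, $\lambda(t)$ and $\mu(t)$ are periodic with positive means $\bar\lambda$ and $\bar\mu$. Their periods may differ. We extend the intensities and both Poisson processes to the whole line, and put
$$
\rho=\bar\lambda/\bar\mu,\qquad \kappa=\sup_{s\le t}|\Lambda(s,t)-\rho M(s,t)|<\infty .
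$$
Now \eqref{layer} holds with both signs, so \eqref{ZY} becomes
\begin{equation}
|Z_k(s,t)-Y_k(M(s,t))|\le\kappa B_k,\qquad s\le t .
\label{two}
\end{equation}
The sojourn times of $N$ are independent standard exponential variables. Hence
$$
\Pi_k:=\EE e^{-Y_k(\infty)}=\prod_{j\ge k}(1+\rho B_j)^{-1}.
$$
If $\EE\beta=\infty$, then $\Pi_k=0$, and $\PP(X(t)<k)\le e^{\kappa}\EE e^{-Y_k(m)}\to0$ for every $k$. So there is no limiting regime.

Let $\EE\beta<\infty$. Then $\Pi_k>0$ and $1-\Pi_k\le\rho R_k$. Define $\widehat X(t)$ by the second formula in \eqref{max}, with the supremum taken over all $\tau_i\le t$. This is the system started in the infinite past, and $\PP(\widehat X(t)<k)=\EE e^{-Z_k(-\infty,t)}$. Letting $s\to-\infty$ in \eqref{two}, we find\footnote{For constant intensities $\kappa=0$, and \eqref{product} reduces to the stationary distribution, which is known from \cite{marin}.}
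\begin{equation}
e^{-\kappa B_k}\Pi_k\le\PP(\widehat X(t)<k)\le e^{\kappa B_k}\Pi_k .
\label{product}
\end{equation}
So $\widehat X(t)$ is finite, and its distributions form a tight family. From now on $\vpi(t)$ denotes this family, and $\phi(t)=\EE\widehat X(t)$.

The process $\widehat X$ satisfies the first formula in \eqref{max}, and $\widehat X(0)$ is independent of the events after time $0$. By Theorem~1, $\vpi(t)$ is a limiting regime. If $\lambda$ and $\mu$ have a common period, then $\vpi(t)$ has it by construction, and no other limiting regime has that period.

We need the tail $\hat\nu_k=\PP(\widehat X(0)\ge k)$. Put $\hat h_k=\EE Z_k(-\infty,0)$. Apply \eqref{two} and \eqref{tail} with the time origin at $s$, use Corollary~1, and let $s\to-\infty$. This gives
\begin{equation}
|\hat h_k-\rho R_k|\le\kappa B_k,\qquad e^{-(\kappa+\rho)R_k}\,\hat h_k\le\hat\nu_k\le\hat h_k .
\label{hhat}
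\end{equation}
Also $\hat h_k\ge\gamma B_k$, where $\gamma=\int_{-\infty}^0\lambda(\tau)e^{-M(\tau,0)}d\tau>0$. Therefore $(\gamma+\kappa)\hat h_k\ge\gamma(\rho R_k-\kappa B_k)+\kappa\gamma B_k=\gamma\rho R_k$, and
\begin{equation}
c_*R_k\le\hat\nu_k\le(\kappa+\rho)R_k,\qquad c_*=\frac{\gamma\rho}{\gamma+\kappa}\,e^{-(\kappa+\rho)R_1}.
\label{nuR}
\end{equation}

For very light tails the bound $2\Phi(t)$ can be too large, because it ignores the arrivals that erase the initial state. The function that accounts for them is
$$
\Psi(m)=\EE\big[e^{-Y_1(m)}R_{1+N(m)}\big]=\sum_{n\ge1}R_n\,(\psi_1*\dots*\psi_n)(m).
$$
Here $\psi_j(v)=e^{-(1+\rho B_j)v}$ and $*$ is convolution on $[0,\infty)$. By \eqref{sandwich}, \eqref{D}, \eqref{two} and \eqref{nuR},
$$
\|\vp^0(t)-\vpi(t)\|\ge2\EE\big[e^{-Z_1(t)}\hat\nu_{1+S(t)}\big]\ge2c_*e^{-\kappa}\Psi(m).
$$

For the upper bound, recall that $\Delta_x(t)$ is non-decreasing in $x$. Summing by parts twice, and using \eqref{nuR}, \eqref{Delta} and \eqref{two},
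\begin{align}
\sum_x\pi_x(0)\Delta_x(t)&=\sum_{k\ge1}\hat\nu_k\big(\Delta_k(t)-\Delta_{k-1}(t)\big)\le(\kappa+\rho)\sum_{x\ge1}B_x\Delta_x(t)\nonumber\\
&=(\kappa+\rho)\sum_{k\ge1}\EE\big[e^{-Z_k(t)}B_{k+S(t)}\big]\nonumber\\
&\le(\kappa+\rho)e^{\kappa}\sum_{k\ge1}\EE\big[e^{-Y_k(m)}B_{k+N(m)}\big].
\label{parts}
\end{align}
To bound the last sum, let $F_k(m)=\EE e^{-Y_k(m)}$. Differentiation gives $F_k'(m)=-\rho\,\EE[e^{-Y_k(m)}B_{k+N(m)}]$. Conditioning on the first point of $N$ gives $F_k=\psi_k+\psi_k*F_{k+1}$, and so $F_k'=F_{k+1}-(1+\rho B_k)F_k$. Since $\Pi_{k+1}=(1+\rho B_k)\Pi_k\le1$,
$$
0\le\rho\,\EE\big[e^{-Y_k(m)}B_{k+N(m)}\big]=\Pi_{k+1}\Big(\frac{F_k}{\Pi_k}-\frac{F_{k+1}}{\Pi_{k+1}}\Big)\le\frac{F_k}{\Pi_k}-\frac{F_{k+1}}{\Pi_{k+1}} .
$$
As $\Pi_k\le F_k\le1$, we have $F_k/\Pi_k\to1$, and the right sides add up to $(F_1-\Pi_1)/\Pi_1$. By the Markov property of $N$ at time $m$,
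$$
F_1(m)-\Pi_1=\EE\big[e^{-Y_1(m)}(1-\Pi_{1+N(m)})\big]\le\rho\Psi(m).
$$
So the last sum in \eqref{parts} is at most $\Psi(m)/\Pi_1$, and \eqref{sandwich} gives the matching upper bound. Simpler upper bounds, for the distribution and for the mean, follow at once from \eqref{sandwich}, \eqref{D} and $\hat\nu_k\le\kappa B_k+\rho R_k$.

To pass to other initial states, fix $n$ with $B_n>0$. Consider the event that $N$ has $n-1$ points in $[0,1]$ and none in $(1,m]$. It shows that, for some $c_n>0$,
\begin{equation}
\Psi(m)\ge c_ne^{-(1+\rho B_n)m},\qquad m\ge1 .
\label{Psilow}
\end{equation}
By \eqref{Delta}, $\Delta_x(t)=O(m^{x-1}e^{-(1+\rho B_x)m})$ for $x\ge1$. If $b^*=\infty$, we can choose $n$ with $0<B_n<B_x$, and then
\begin{equation}
\Delta_x(t)=o(\Psi(m)).
\label{negl}
\end{equation}

Lastly, let $R_k^{1/k}\to q\in(0,1]$. By \eqref{nuR}, Theorem~3(ii) applies to $\vp(t)=\vpi(t)$. By \eqref{hhat}, $\hat\nu_k/\hat h_k$ is bounded and tends to $1$. Since $\xi_m\to\infty$ in probability for $a_k=\hat h_k$, we get
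$$
\EE\hat\nu_{1+S(t)}\sim\EE\hat h_{1+S(t)}=\int_{-\infty}^0\lambda(\tau)\,\EE B_{1+S(\tau,t)}\,d\tau .
$$
Altogether we have proved

\medskip

{\bf Theorem 4.} {\it Let $\lambda(t)$ and $\mu(t)$ be periodic with positive means. A limiting regime exists if and only if $\EE\beta<\infty$. If $\EE\beta=\infty$, then $X(t)\to\infty$ in probability. If $\EE\beta<\infty$, the following statements hold.

{\rm(i)} The distribution $\vpi(t)$ of the system started in the infinite past is a limiting regime. It has every common period of $\lambda$ and $\mu$ and satisfies \eqref{product}. Its mean $\phi(t)$ is finite if and only if $\EE\beta^2<\infty$.

{\rm(ii)} For all $t\ge0$,
\begin{equation}
2c_*e^{-\kappa}\,\Psi(M(t))\le\|\vp^0(t)-\vpi(t)\|\le\frac{2(\kappa+\rho)e^{\kappa}}{\Pi_1}\,\Psi(M(t)).
\label{main}
\end{equation}
Moreover,
\begin{equation}
\begin{split}
\|\vp^0(t)-\vpi(t)\|&\le2\,\EE\big[\kappa B_{1+S(t)}+\rho R_{1+S(t)}\big],\\
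0\le\phi(t)-E(t,0)&\le\EE\big[\kappa R_{1+S(t)}+\rho T_{1+S(t)}\big].
\end{split}
\label{simple}
\end{equation}

{\rm(iii)} If $b^*=\infty$, then $\|\vp^x(t)-\vpi(t)\|\sim\|\vp^0(t)-\vpi(t)\|$ for every state $x$. If $R_k^{1/k}\to q\in(0,1]$, then
$$
\|\vp^x(t)-\vpi(t)\|\sim C_q(t)\int_{-\infty}^0\lambda(\tau)\,\EE B_{1+S(\tau,t)}\,d\tau .
$$}

The exponential rate can be read off from \eqref{main}. Let $\EE\beta<\infty$ and $q=\limsup b_k^{1/k}$. Then also $q=\limsup R_k^{1/k}$, because $b_k\le R_k\le R_1$ and geometric bounds are preserved by summation of tails. For every $r>q$ we have $\Psi(m)\le\EE R_{1+N(m)}=O(e^{-(1-r)m})$.

If $q>0$, let $n\to\infty$ along a sequence with $R_{n+1}^{1/n}\to q$, and take $m=n/q$. We have $\EE[Y_1(m)\mid N(m)=n]\le\rho R_1/q$. Jensen's inequality and Stirling's formula then give
$$
\Psi(m)\ge e^{-\rho R_1/q}\,R_{n+1}\,e^{-m}\frac{m^n}{n!}=e^{-(1-q)m+o(m)} .
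$$
If $q=0$ and $b^*=\infty$, the matching lower bound is \eqref{Psilow} with $n$ arbitrarily large. If $b^*<\infty$, we combine \eqref{Psilow} for $n=b^*$ with $\Psi(m)\le R_1e^{-\rho b_{b^*}m}\,\PP(N(m)<b^*)$. Since $M$ is continuous and $M(t)=\bar\mu t+O(1)$, we arrive at

\medskip

{\bf Corollary 2.} {\it Let the intensities be periodic with positive means, let $\EE\beta<\infty$, and put $q=\limsup b_k^{1/k}$. If $b^*=\infty$, then for every state $x$
$$
\limsup_{t\to\infty}\,t^{-1}\ln\|\vp^x(t)-\vpi(t)\|=-(1-q)\bar\mu .
$$
If $b^*<\infty$, then $t^{-1}\ln\|\vp^0(t)-\vpi(t)\|\to-(\bar\mu+\bar\lambda b_{b^*})$. In particular, $\|\vp^0(t)-\vpi(t)\|$ decays exponentially if and only if $b_k\le Cr^k$ for some $C$ and some $r<1$.}

\medskip

Now let $R_k^{1/k}\to1$. Then \eqref{ratio} gives $\EE B_{1+S(t)}=\EE R_{1+S(t)}-\EE R_{2+S(t)}=o(\EE R_{1+S(t)})$. By \eqref{hhat}, the integral in Theorem~4(iii) is therefore asymptotic to $\rho\,\EE R_{1+S(t)}$.

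If $\EE\beta^2<\infty$, the same step with $T_k$ in place of $R_k$ gives $\EE R_{1+S(t)}=o(\EE T_{1+S(t)})$. Theorem~3(iii) and \eqref{hhat}, summed over tails, then yield $\phi(t)-E(t,0)\sim\rho\,\EE T_{1+S(t)}$. The initial state does not matter, by \eqref{negl} and $0\le E(t,x)-E(t,0)\le x\Delta_x(t)$. For power tails, $S(t)$ may be replaced by $\bar\mu t$, since $R_k$ and $T_k$ are bounded and monotone and $\PP(|N(m)/m-1|>\eta)$ is exponentially small. This proves

\medskip

{\bf Corollary 3.} {\it Let the intensities be periodic with positive means, let $\EE\beta<\infty$, and let $R_k^{1/k}\to1$, as is the case when $B_k^{1/k}\to1$. Then for every state $x$, with $\beta$ independent of $S(t)$,
$$
\|\vp^x(t)-\vpi(t)\|\sim2\rho\,\EE(\beta-S(t))^+ .
$$
If also $\EE\beta^2<\infty$, then $\phi(t)-E(t,x)\sim\rho\,\EE T_{1+S(t)}$. In particular, if $B_k\sim ck^{-\alpha}$ with $c>0$, then
\begin{align*}
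\|\vp^x(t)-\vpi(t)\|&\sim\frac{2\rho c}{\alpha-1}\,(\bar\mu t)^{1-\alpha}&&\text{for }\alpha>1,\\
\phi(t)-E(t,x)&\sim\frac{\rho c}{(\alpha-1)(\alpha-2)}\,(\bar\mu t)^{2-\alpha}&&\text{for }\alpha>2 .
\end{align*}}

Thus, with power tails, the solutions started from two fixed states approach each other exponentially fast (Theorem~1), while both approach $\vpi(t)$ only polynomially. Agreement of two numerical solutions is then no evidence that the periodic regime has been reached.

\section{Numerical example}

The first two examples use the intensities of \cite[Example~1]{zrsk}, namely $\lambda(t)=1+\sin2\pi t$ and $\mu(t)=1+\cos2\pi t$. For them
$$
\rho=1,\qquad \kappa=\frac{\sqrt2}{\pi}<0.451,\qquad M(t)=t+\frac{\sin2\pi t}{2\pi}.
$$
The third example is not periodic. All numbers come from closed formulas, so no truncation of the state space is involved.

\subsection{Example 1}

Let $b_k=2^{k-1}/3^k$, as in \cite{zrsk}. Then $B_k=(2/3)^{k-1}$, $R_k=3B_k$, $T_k=9B_k$ and $\EE B_{1+S(t)}=e^{-M(t)/3}$. From \eqref{simple},
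$$
\|\vp^0(t)-\vpi(t)\|\le6.91\,e^{-M(t)/3},\qquad \phi(t)-E(t,0)\le10.36\,e^{-M(t)/3}.
$$
For the initially empty system, the first error is below $10^{-3}$ for $t\ge27$, and the second for $t\ge28$. In \cite{zrsk} the exponent is $1/6$, and the threshold given for the same accuracy is $t^*=80$. By Theorem~4(iii), $\|\vp^x(t)-\vpi(t)\|\asymp e^{-t/3}$ for each fixed $x$, so only the constant in the first bound can be improved.

\subsection{Example 2}

Let $b_k=4/(k(k+1)(k+2))$, which is outside the scope of \cite{zrsk}. Here $B_k=2/(k(k+1))$ and $R_k=2/k$. The mean batch size is $2$ and the variance is infinite. By Theorem~4, a $1$-periodic limiting regime exists and has infinite mean.

Direct summation gives $\EE R_{1+N(m)}=2(1-e^{-m})/m$ and $\EE B_{1+N(m)}\le2/m^2$. By \eqref{simple} and Corollary~3,
$$
\|\vp^0(t)-\vpi(t)\|\le\frac4{M(t)}+\frac{4\kappa}{M(t)^2},\qquad \|\vp^0(t)-\vpi(t)\|\sim\frac4t .
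$$
The upper bound is thus asymptotically exact. It guarantees accuracy $10^{-3}$ for $t\ge4001$, although the mean batch size is smaller than in Example~1.

\subsection{Example 3}

Without periodicity, a finite mean batch size is neither sufficient nor necessary for a limiting regime.

First let $\lambda(t)=1$ and $\mu(t)=1/(1+t)$, with geometric batches. The hypotheses of the theorem of \cite{zrsk} hold, and the chain is weakly ergodic. However,
$$
h_k(t)\ge B_k\int_0^t\frac{1+\tau}{1+t}\,d\tau\to\infty ,
$$
so by Theorem~2 there is no tight limiting regime.

Now let $\mu(t)=1$, $\lambda(t)=(1+t)^{-\sigma}$ and $B_k=k^{-\alpha}$, where $0<\alpha,\sigma<1$. Then $\EE\beta=\infty$. For fixed $k$ we have $\EE B_{k+N(v)}\sim v^{-\alpha}$ as $v\to\infty$, and dominated convergence gives
$$
h_k(t)\sim t^{1-\alpha-\sigma}\int_0^1y^{-\sigma}(1-y)^{-\alpha}\,dy .
$$
If $\alpha+\sigma\le1$, this keeps $H_k$ bounded away from zero. If $\alpha+\sigma>1$, then $h_1(t)\to0$, and the bound $h_k(t)\le\min\{h_1(t),B_k\Lambda(t)\}$ shows that $H_k\to0$. So a limiting regime exists exactly when $\alpha+\sigma>1$.

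\section{Conclusion}

For the queue skipping model, Theorems~1 and~2 characterize weak ergodicity and the existence of a tight limiting regime for all locally integrable intensities and all batch size distributions. For periodic intensities with positive means and a finite mean batch size, \eqref{main} gives the order of convergence from the empty state. The function $\Psi$ depends on the intensities only through $\bar\lambda/\bar\mu$, so the shape of their oscillations enters \eqref{main} only through the constants and the time scale $M(t)$.

Two questions are left open. The first is to replace \eqref{main} by an asymptotic equivalent when $R_k^{1/k}$ tends to zero or has no limit. The second is whether Theorem~3 remains true when \eqref{load} and $\EE\beta<\infty$ are replaced by the weaker condition $H_k\to0$.

\begin{thebibliography}{99}

\bibitem{cruz} Cruz, R. L. (1991). A calculus for network delay. I. Network elements in isolation. IEEE Transactions on Information Theory, 37(1), 114--131.

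\bibitem{douc} Douc, R., Moulines, E., Soulier, P. (2005). Computable convergence rates for subgeometrically ergodic Markov chains. arXiv:math/0511273.

\bibitem{foucart} Foucart, C., Yuan, L. (2023). Extremal shot noise processes and random cutout sets. arXiv:2302.03082.

\bibitem{helland} Helland, I. S., Nilsen, T. S. (1976). On a general random exchange model. Journal of Applied Probability, 13(4), 781--790.

\bibitem{khas} Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak{A}u+Vu=0$. Theory of Probability and Its Applications, 4(3), 309--318.

\bibitem{lund} Lund, R. B., Meyn, S. P., Tweedie, R. L. (1996). Computable exponential convergence rates for stochastically ordered Markov processes. Annals of Applied Probability, 6(1), 218--237.

\bibitem{marin} Marin, A., Rossi, S. (2020). A queueing model that works only on the biggest jobs. Lecture Notes in Computer Science, 12039, 118--132.

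\bibitem{matyushenko} Matyushenko, S. I., Razumchik, R. V. (2020). Stationary characteristics of discrete-time $\mathrm{Geo}/G/1/\infty$ queue with batch arrivals and one queue skipping policy. Informatics and its Applications, 14(4), 25--32.

\bibitem{zrsk} Zeifman, A. I., Razumchik, R. V., Satin, Y. A., Kovalev, I. A. (2020). Ergodicity bounds for the Markovian queue with time-varying transition intensities, batch arrivals and one queue skipping policy. arXiv:2007.15833.

\bibitem{facil} Zeifman, A., Satin, Y., Kovalev, I., Razumchik, R., Korolev, V. (2021). Facilitating numerical solutions of inhomogeneous continuous time Markov chains using ergodicity bounds obtained with logarithmic norm method. Mathematics, 9(1), 42.

\bibitem{zerner} Zerner, M. P. W. (2016). Recurrence and transience of contractive autoregressive processes and related Markov chains. arXiv:1608.01394.

\end{thebibliography}

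\end{document}
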